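\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\SP}{SP}
\DeclareMathOperator{\Sq}{Sq}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\begin{document}

\title[Lower bounds for the positive part]{Topological lower bounds for the positive part of a signed diagram in relative optimal transport}
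\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Relative optimal transport gives signed measures on a nonempty open set $\Omega \subsetneq \R^m$ a lattice order and a Kantorovich-Rubinstein norm. The positive part is discontinuous in this norm. We ask how stable a substitute for it can be on finite integer-valued measures. That is, we study retractions from signed diagrams onto diagrams.
If $m \geq 2$ and $\Omega$ has a bounded component, then for all large $r$ every continuous retraction sends some signed diagram of norm at most $r$ to a diagram of norm at least $c(\Omega) r^2$. The exponent $2$ is optimal for the planar disc. If the reservoir is the Sierpi\'nski carpet, then no continuous retraction exists.
For $m \geq 2$ and every $\Omega$, no retraction is uniformly continuous, and each has Lipschitz number at least $n-2$ on signed diagrams with at most $n$ points. The order $n$ is optimal for half-spaces, and hence for persistence diagrams. For $m=1$ there is a $1$-Lipschitz retraction.
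\end{abstract}

\subjclass{Primary: 49Q22, 54C15; Secondary: 55N31, 55S15, 51F30}

\maketitle

\tableofcontents

\section{Introduction}

In relative optimal transport, mass moves in a metric space $X$ and may be created or destroyed on a closed subset $A$, the reservoir~\cite{FG10,DL21}.
Bubenik and Elchesen~\cite{BE24} showed that the $1$-finite relative Radon measures form a Riesz cone $\mathcal{M}_1^+(X,A)$. Its Grothendieck group $\mathcal{M}_1(X,A)$ is a Riesz space and, for boundedly compact $X$, carries a relative Kantorovich-Rubinstein norm.
Their motivating examples are the finitely supported integer-valued measures, which we call signed diagrams.

They also observed that this norm is not a lattice norm~\cite[Section 7.2]{BE24}.
In a normed Riesz space, $\mu \mapsto \mu^+$ is a $1$-Lipschitz retraction onto the positive cone.
Here it is discontinuous: as $y \to x \notin A$, the measure $\delta_x - \delta_y$ tends to $0$ while its positive part remains $\delta_x$.
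One may hope to reconcile the order with the norm by replacing $\mu^+$ with a better retraction.
For real-valued measures this is possible at the level of continuity.
Dugundji's partition of unity argument~\cite{Dug51} gives a continuous retraction $R$ of any normed space onto any closed convex cone, with $\norm{R\mu} \leq 3 \norm{\mu}$.
We show that for signed diagrams there are two topological obstructions, one global and one local, and that each gives a bound of optimal order in a basic example.

\subsection*{Summary of our results}

Let $\Omega \subsetneq \R^m$ be a nonempty open set with the Euclidean metric, and let the reservoir be $A = \R^m \setminus \Omega$.
Let $D(\Omega)$ be the monoid of \emph{diagrams}, the finite sums of Dirac measures on $\Omega$.
Let $K(\Omega)$ be its Grothendieck group, the group of \emph{signed diagrams}, with the relative Kantorovich-Rubinstein norm $\norm{-}$.
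Write $\#\mu = \abs{\mu}(\Omega)$ for the number of points of $\mu$.
A \emph{retraction} is any map $R: K(\Omega) \to D(\Omega)$ that fixes every diagram.

Our main result says that on a bounded domain continuity forces the norm to be squared. It suffices that $R$ fix the diagrams with one point.

\begin{theorem}[Theorem~\ref{thm:quadratic}] \label{thm:A}
Assume that $m \geq 2$ and that $\Omega$ has a component $U$ that lies in a cube of side $L$ and contains a ball of radius $\rho$.
Let $R: K(\Omega) \to D(\Omega)$ be continuous, with $R\delta_x = \delta_x$ for all $x \in U$.
Then for all $r \geq 2L$,
\[
  \sup_{\norm{\mu} \leq r} \norm{R\mu} \geq \frac{\rho}{16 m L^2}\, r^2 .
\]
\end{theorem}

The proof compresses the space of all planar diagrams with at most $k$ points, by a homotopy through signed diagrams, into a ball of radius $O(\sqrt{k})$.
Steenrod squares show that a positive family in the same homotopy class must use on the order of $k$ points far from the reservoir.
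The exponent cannot be increased in the plane.

\begin{theorem}[Theorem~\ref{thm:disc}] \label{thm:B}
Let $\DD \subset \R^2$ be the open unit disc.
There are a constant $C$ and a continuous retraction $R: K(\DD) \to D(\DD)$ such that $\norm{R\mu} \leq C(1 + \norm{\mu}^2)$ for all $\mu$.
\end{theorem}

Applying Theorem~\ref{thm:A} to smaller and smaller components, we obtain the following.

\begin{corollary}[Corollary~\ref{cor:none} and Example~\ref{ex:carpet}] \label{cor:C}
If $A \subset \R^2$ is the Sierpi\'nski carpet, then there is no continuous retraction $K(\Omega) \to D(\Omega)$.
\end{corollary}

The second obstruction is present for every reservoir, and a single negative point is enough to detect it.

\begin{theorem}[Theorem~\ref{thm:local} and Corollary~\ref{cor:local}] \label{thm:D}
Assume that $m \geq 2$ and let $R$ be a retraction.
Then the Lipschitz number of $R$ on $\{\mu \mid \#\mu \leq n\}$ is at least $n-2$.
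Furthermore, $R$ is not uniformly continuous, and it is not H\"older continuous on the unit ball for any exponent greater than $\frac12$.
\end{theorem}

The order $n$ is attained. The same construction shows that Theorem~\ref{thm:A} can fail when there is no bounded component.

\begin{theorem}[Theorem~\ref{thm:half}] \label{thm:E}
If $\Omega$ is a half-space, then there is a retraction $R$ such that for all $\mu,\nu \in K(\Omega)$,
\[
  \norm{R\mu} \leq \norm{\mu}
  \quad \text{and} \quad
  \norm{R\mu - R\nu} \leq \bigl(1 + 4\sqrt{m}\, \#\mu\bigr) \norm{\mu-\nu}.
\]
\end{theorem}

Finally, the hypothesis $m \geq 2$ is necessary in Theorems~\ref{thm:A} and~\ref{thm:D}.

\begin{proposition}[Proposition~\ref{prop:line}] \label{prop:F}
If $m=1$, then there is a $1$-Lipschitz retraction.
\end{proposition}

\subsection*{Application to topological data analysis}

For the half-plane $\Omega = \{(x,y) \mid x<y\}$, the elements of $D(\Omega)$ are the finite persistence diagrams, the elements of $K(\Omega)$ are the virtual persistence diagrams of~\cite{BE22}, and the norm gives the $1$-Wasserstein distance.
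A Lipschitz retraction would turn every stable method for persistence diagrams into a stable method for virtual ones, without changing its output on ordinary diagrams.
By Theorem~\ref{thm:D}, there is no such conversion, even if it may move, add and delete points.
By Theorems~\ref{thm:D} and~\ref{thm:E}, the best stability constant for inputs with at most $n$ points lies between $n-2$ and $6n+1$.

\subsection*{Related work}

For a connected complex, Dold and Thom~\cite{DT58} showed that the free commutative monoid and the free abelian group, with their direct limit topologies, have the same homotopy groups.
Almgren~\cite{Alm62} computed the homotopy groups of integral cycles in the flat topology.
Theorems~\ref{thm:A} and~\ref{thm:B} measure the cost, in the transport norm, of passing from the group back to the monoid.
We do not know of earlier bounds for this cost, or for retractions of $K(\Omega)$ onto $D(\Omega)$.

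The use of cup powers and Steenrod squares to find a large member in a family of cycles is due to Gromov~\cite{Gro88} and Guth~\cite{Gut09}.
Our compression (Lemma~\ref{lem:compress}) is a grid deformation in the manner of Federer and Fleming.
Its closest relative is the parametric isoperimetric inequality of Guth and Liokumovich~\cite{GL22}, which fills contractible families of planar $0$-cycles mod $2$.
They show that continuous fillings of controlled mass need not exist over $\Z$.
Our families are integral and not contractible, and we do not fill them continuously.
The proof of Theorem~\ref{thm:B} encodes a signed diagram by a circle-valued function with prescribed vortices, as in Ginzburg-Landau theory; see~\cite{BMP05} for the relation of such functions to transport cost.

Lipschitz constants of order $n$ are known in two neighboring problems.
Kovalev~\cite{Kov26a} proved an upper bound of this order for the absolute Lipschitz retract constant of $n$-th symmetric products of absolute Lipschitz retracts, in the bottleneck metric.
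Linear lower bounds for retractions between finite subset spaces in the Hausdorff metric are given in~\cite{AK21,Kov26b}.
Those lower bounds already hold on an interval, whereas ours fails in dimension one.
The idea in Theorem~\ref{thm:E} of retracting by shrinking gaps along a line appears in~\cite{Kov15}.

\section{Background}

In this section we set up notation and state the published results on which the proofs depend.

\subsection{Diagrams and the relative norm}

Let $\Omega \subsetneq \R^m$ be open, let $A$ be its complement, and let $d_A$ be the distance to $A$.
We set $\delta_a = 0$ for $a \in A$. Points of diagrams are always counted with multiplicity.
A \emph{matching} of $\alpha,\beta \in D(\Omega)$ is a bijection between some of the points of $\alpha$ and some of the points of $\beta$.
Its cost is the sum of $\abs{x-y}$ over the pairs, plus the sum of $d_A$ over the unpaired points.
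We have~\cite{BE22}, \cite[Theorem 7.6]{BE24}
\begin{equation} \label{eq:norm}
\begin{split}
  \norm{\alpha-\beta}
  &= \sup\{\alpha(f)-\beta(f) \mid f \text{ is $1$-Lipschitz},\ f|_A = 0\} \\
  &= \text{the least cost of a matching of $\alpha$ and $\beta$}.
\end{split}
\end{equation}
The first formula also defines the norm of a real linear combination of Dirac measures.
By the second, $\norm{\alpha} = \alpha(d_A)$ for $\alpha \in D(\Omega)$, and each $\mu \in K(\Omega)$ may be written as
\begin{equation} \label{eq:dipoles}
  \mu = \sum_j (\delta_{x_j} - \delta_{y_j}),
  \quad \text{where } x_j,y_j \in \supp\mu \cup A
  \text{ and } \sum_j \abs{x_j-y_j} = \norm{\mu}.
\end{equation}
Here the points taken from $A$ may be chosen in $\partial\Omega$.
Testing against nonnegative functions shows that $D(\Omega)$ is closed in $K(\Omega)$.

\begin{lemma} \label{lem:basic}
\begin{enumerate}
\item Let $\Omega' \subsetneq \R^{m'}$ be open with complement $A'$, let $A \subset X \subset \R^m$, and let $T: X \to \R^{m'}$ be $c$-Lipschitz with $T(A) \subset A'$.
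Then the pushforward $T_*$ is $c$-Lipschitz on signed diagrams supported in $X$.
For two such maps,
\[ \norm{T_*\mu - T'_*\mu} \leq \#\mu \cdot \max_{\supp\mu} \abs{T-T'}. \]
Hence, for a family $T_t$ of such maps with a common $c$ that is pointwise continuous in $t$, the map $(\mu,t) \mapsto (T_t)_*\mu$ is continuous.
\item If $V \subset \Omega$ is open, then restriction $K(\Omega) \to K(V)$ is $1$-Lipschitz.
\item The norm of $\mu \in K(\Omega)$ is the sum of the norms of $\mu|_U \in K(U)$ over the components $U$ of $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) follows from \eqref{eq:dipoles} and the triangle inequality, and (2) is the case of the identity map.
For (3), $d_A$ agrees on $U$ with the distance to $\R^m \setminus U$. A segment joining different components meets $A$, so unpairing its ends does not increase the cost of a matching.
\end{proof}

\subsection{Symmetric products}

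Let $\SP^n(Y) = Y^n/S_n$, and let $D_n(\Omega)$ be the set of diagrams with at most $n$ points.
If $\Omega$ is bounded, with one-point compactification $\Omega^*$, then the natural map $\SP^n(\Omega^*) \to D_n(\Omega)$ is a continuous bijection from a compact space, and hence a homeomorphism.
So $D_n(\Omega) \cong \SP^n(S^m)$ if $\Omega$ is an open ball or cube.

All cohomology has coefficients in $\Z/2$. We use the following facts~\cite[Sections 4.K and 4.L]{Hat02}.
\begin{enumerate}
\item[(S1)] $\SP^n(S^m)$ is a finite CW complex of dimension $mn$.
\item[(S2)] For $n \geq 1$ there is a class $\iota \in H^m(\SP^n(S^m))$ whose restriction to $\SP^1(S^m) = S^m$ is nonzero.
Indeed, by the Dold-Thom theorem, $\SP^\infty(S^m)$ is an Eilenberg-MacLane space with $\pi_m = \Z$ generated by the inclusion of $S^m$.
\item[(S3)] Taking roots of polynomials gives homeomorphisms $\CC^n \cong \SP^n(\CC)$ and $\CP^n \cong \SP^n(\CC \cup \{\infty\})$.
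Here $\CC^n$ is the space of monic polynomials of degree $n$, and $\CP^n$ is the space of nonzero polynomials of degree at most $n$, up to scalars.
\item[(S4)] $H^*(\CP^n) = (\Z/2)[\lambda]/(\lambda^{n+1})$ with $\deg\lambda = 2$.
The Steenrod squares are natural, commute with suspension, and satisfy $\Sq^i x = x^2$ if $\deg x = i$.
\end{enumerate}

\subsection{Neighborhood extensions and a weak type estimate}

The next two results are used only in Section~\ref{sec:disc}.
The first is Haver's criterion for an absolute neighborhood retract, in the equivalent form of an extension property~\cite{Dug51}.

\begin{theorem}[\cite{Hav73}] \label{thm:haver}
Let $Y$ be a locally contractible metric space that is a countable union of finite-dimensional compact sets.
Then every continuous map into $Y$ from a closed subset of a metric space extends continuously to a neighborhood of that subset.
\end{theorem}

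\begin{theorem}[Calder\'on-Zygmund, {\cite[Chapter II, Section 4]{Ste70}}] \label{thm:CZ}
There is a constant $C$ such that for every finite complex measure $\omega$ on $\CC$ and all $\eps,t>0$, the set
\[
  \Bigl\{ x \in \CC \ \Big| \ \Bigl\lvert \int_{\abs{x-w}>\eps} \frac{d\omega(w)}{(x-w)^2} \Bigr\rvert > t \Bigr\}
\]
has area at most $C \abs{\omega}(\CC)/t$.
\end{theorem}

This is usually stated for integrable functions. The version for measures follows by mollifying $\omega$, since the truncated kernel is in $L^2$.

\section{Quadratic growth}

In this section we prove Theorem~\ref{thm:A} and Corollary~\ref{cor:C}.

\subsection{Compressing a symmetric product}

A diagram with $k$ points in the unit square may have norm $k/2$.
With the help of negative points, all of these diagrams can be made much smaller simultaneously.

\begin{lemma} \label{lem:compress}
Let $Q = (0,L)^2$ and let $k \geq 1$ be a perfect square.
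There is a homotopy $\Phi_s: D_k(Q) \to K(Q)$, $0 \leq s \leq 1$, such that $\Phi_0$ is the inclusion, $\Phi_s(0)=0$ for all $s$, and $\norm{\Phi_1(\alpha)} \leq 2L\sqrt{k}$ for all $\alpha$.
\end{lemma}

\begin{proof}
Let $h = L/\sqrt{k}$ and let $\Gamma = h\Z^2 \cap Q$, which has fewer than $k$ points.
For $p \in h\Z^2$ let
\[ \phi_p(x) = \bigl(1-\abs{x_1-p_1}/h\bigr)^+ \bigl(1-\abs{x_2-p_2}/h\bigr)^+. \]
These functions sum to $1$, and $\phi_p(x) = 0$ unless $\abs{x-p} \leq \sqrt2 h$.
So the real-valued measure $\hat\alpha = \sum_{p \in \Gamma} \alpha(\phi_p)\delta_p$ satisfies
\begin{equation} \label{eq:hat}
  \norm{\alpha-\hat\alpha} \leq \sqrt2\, kh.
\end{equation}
For $p \in \Gamma$, let $p^- = p-(h,0)$, and let $F_p(\alpha)$ be the sum of $\alpha(\phi_q)$ over those $q \in \Gamma$ with $q_2 = p_2$ and $q_1 \geq p_1$.
Each such $\phi_q$ is Lipschitz and vanishes outside $Q$, so $F_p$ is continuous.
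Since $\delta_{p^-} = 0$ for the leftmost $p$ in each row, summation by parts gives
\begin{equation} \label{eq:flow}
  \hat\alpha = \sum_{p \in \Gamma} F_p(\alpha)(\delta_p - \delta_{p^-}).
\end{equation}

We now replace each real multiple of $\delta_p-\delta_{p^-}$ by a signed diagram.
For $F = j+\theta$ with $j \in \Z$ and $\theta \in [0,1]$, let
\[ c_p(F) = j(\delta_p-\delta_{p^-}) + \delta_{p^- + (\theta h,0)} - \delta_{p^-} \in K(Q). \]
The two descriptions of an integer $F$ give the same value. Thus $c_p: \R \to K(Q)$ is continuous, and $c_p(0)=0$. Furthermore,
\begin{equation} \label{eq:round}
\begin{split}
  \norm{c_p(F) - F(\delta_p-\delta_{p^-})}
  &= \norm{\delta_{p^-+(\theta h,0)} - \theta\delta_p - (1-\theta)\delta_{p^-}} \\
  &\leq 2\theta(1-\theta)h \leq h/2 .
\end{split}
\end{equation}
Define $\Phi_s(\alpha) = \alpha - \sum_{p \in \Gamma} c_p(sF_p(\alpha))$.
By \eqref{eq:hat}, \eqref{eq:flow} and \eqref{eq:round}, $\norm{\Phi_1(\alpha)} \leq (\sqrt2+\frac12)kh \leq 2L\sqrt{k}$.
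\end{proof}

\subsection{The lower bound}

\begin{theorem} \label{thm:quadratic}
Assume that $m \geq 2$ and that $\Omega$ has a component $U$ that lies in a cube of side $L$ and contains a ball of radius $\rho$.
Let $R: K(\Omega) \to D(\Omega)$ be continuous, with $R\delta_x = \delta_x$ for all $x \in U$.
Then for each $r \geq 2L$ there is a $\mu \in K(\Omega)$ with $\norm{\mu} \leq r$ and $\norm{R\mu} \geq \rho r^2/(16mL^2)$.
\end{theorem}

\begin{proof}
Letting $x$ tend to $\partial U$ shows that $R(0)=0$.
Choose $k = 4^j$, $j \geq 0$, with $2L\sqrt{k} \leq r < 4L\sqrt{k}$.
Choose coordinates so that $U \subset (0,L)^m$. Let $Q = (0,L)^2$ and $I = [0,L]^{m-2}$. If $m=2$, then $I$ is a point and $\partial I$ is empty.

First we construct a family of signed diagrams.
For $t \in I$, the isometry $x \mapsto (x,t)$ maps $\R^2 \setminus Q$ into $\R^m \setminus U$.
By Lemma~\ref{lem:basic}, it induces a $1$-Lipschitz homomorphism $J_t: K(Q) \to K(U) \subset K(\Omega)$, and $(\nu,t) \mapsto J_t\nu$ is continuous.
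Also $J_t = 0$ for $t \in \partial I$.
Hence $(\alpha,t) \mapsto J_t\Phi_s(\alpha)$ defines a homotopy $\Psi_s: Y \to K(\Omega)$ on the compact space
\[
  Y = \frac{D_k(Q) \times I}{(\{0\} \times I) \cup (D_k(Q) \times \partial I)} \cong \Sigma^{m-2}\CP^k ,
\]
where $\Sigma$ is the reduced suspension.
By Lemma~\ref{lem:compress}, $\norm{\Psi_1(y)} \leq r$ for all $y \in Y$.

Next we apply $R$. Let $B$ be the open ball of radius $\rho/2$ concentric with the given ball, and let $g_s(y) = (R\Psi_s(y))|_B \in D(B)$.
Since $d_A \geq \rho/2$ on $B$,
\begin{equation} \label{eq:count}
  \norm{R\Psi_s(y)} \geq \frac{\rho}{2}\, \# g_s(y).
\end{equation}
The left hand side is bounded on $Y \times [0,1]$.
So $g_s$ is a homotopy of maps from $Y$ to $D_N(B) \cong \SP^N(S^m)$, for some $N \geq 1$. Let $\iota$ be the class in (S2).

Let $Y_1 \subset Y$ be the image of $D_1(Q) \times I$. It is the one-point compactification of $(0,L)^m$.
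By the hypothesis on $R$, the map $g_0$ sends $x \in Y_1$ to $\delta_x$ if $x \in B$, and to $0$ otherwise.
This is the collapse map $Y_1 \to B^* = D_1(B)$, which has degree $\pm1$.
Therefore $g_1^*\iota = g_0^*\iota$ is nonzero.
Let $\sigma$ denote the $(m-2)$-fold suspension isomorphism. The only nonzero element of $H^m(Y)$ is $\sigma\lambda$, so $g_1^*\iota = \sigma\lambda$.
By (S4),
\[
  g_1^*\bigl(\Sq^{k} \Sq^{k/2} \cdots \Sq^4 \Sq^2 \iota\bigr) = \sigma(\lambda^k) \neq 0
  \quad \text{in } H^{2k+m-2}(Y),
\]
where the composite of squares is empty if $k=1$.

Let $n$ be the maximum of $\# g_1(y)$, attained at $y_0$.
Then $g_1$ factors through $D_n(B)$, which must therefore have nonzero cohomology in degree $2k+m-2$.
By (S1), $mn \geq 2k$.
Let $\mu = \Psi_1(y_0)$. By \eqref{eq:count}, $\norm{R\mu} \geq \rho k/m \geq \rho r^2/(16mL^2)$.
\end{proof}

\begin{corollary} \label{cor:none}
Assume that $m \geq 2$ and that $\Omega$ has components $U_i$, lying in cubes of side $L_i$ and containing balls of radius $\rho_i$, with $L_i^2/\rho_i \to 0$.
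Then no continuous map $K(\Omega) \to D(\Omega)$ fixes all diagrams with one point.
\end{corollary}

\begin{proof}
Since $\rho_i \leq L_i$, we have $L_i \to 0$. Fix $r>0$.
Theorem~\ref{thm:quadratic} applies to $U_i$ for all large $i$, and shows that such a map is unbounded on the ball of radius $r$.
As $r$ is arbitrary, this contradicts continuity at $0$.
\end{proof}

\begin{example} \label{ex:carpet}
The complement of the Sierpi\'nski carpet has square components with $L_i = 3^{-i}$ and $\rho_i = L_i/2$, so Corollary~\ref{cor:none} applies.
It also applies to any union of disjoint open balls in $\R^m$, $m \geq 2$, whose radii tend to $0$.
\end{example}

\section{A retraction of quadratic growth for the disc} \label{sec:disc}

In this section we prove Theorem~\ref{thm:B}.
We attach to $\mu \in K(\DD)$ a circle-valued function, and show that one of its first $O(1+\norm{\mu}^2)$ Haar coefficients is nonzero.
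These coefficients define a polynomial, whose roots form a diagram. We then correct this map to a retraction.
The letter $C$ denotes absolute constants.

\subsection{The phase of a signed diagram}

Identify $\R^2$ with $\CC$, let $S = [-\frac12,\frac12]^2$, and let $\sgn w = w/\abs{w}$.
For $\abs{z} \leq 1$, consider the polynomial $\ell_z(x) = (1-\abs{z})x - z$.
If $\abs{z}=1$, it is a unimodular constant.
If $\abs{z}<1$, its root is $\zeta(z) = z/(1-\abs{z})$, and $\zeta: \DD \to \CC$ is a locally Lipschitz homeomorphism.
For $\mu \in K(\DD)$ define, almost everywhere on $S$,
\[ u_\mu = \prod_{z \in \DD} (\sgn \ell_z)^{\mu(\{z\})}. \]
Note that $u_{\mu+\nu} = u_\mu u_\nu$.

\begin{lemma} \label{lem:phase}
There is a constant $C_0$ such that, for each $\mu \in K(\DD)$, the function $u_\mu$ is a unimodular constant times $e^{i\theta}$, where $\theta: S \to \R$ satisfies the following.
\begin{enumerate}
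\item $\int_S \abs{\theta} \leq C_0\norm{\mu}$.
\item For all $v \in \CC$, the set of $x \in S \cap (S-v)$ with $\abs{\theta(x+v)-\theta(x)}>1$ has area at most $C_0\abs{v}\norm{\mu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:dipoles}, $\mu$ is the boundary of finitely many oriented segments in the closed disc, of total length $\norm{\mu}$.
Let $z(s)$ be a unit speed parametrization of one of them.
For almost all $s$, we have $\partial_s \ell_{z(s)}(x) = ax+b$ with $\abs{a},\abs{b} \leq 1$.
If $\abs{z} \geq \frac34$, then $\abs{\ell_z} \geq \frac12$ on $S$, so $(ax+b)/\ell_z(x)$ is bounded by $4$ and is $4$-Lipschitz on $S$.
If $\abs{z} < \frac34$, then $\abs{\zeta(z)} < 3$ and
\[
  \frac{ax+b}{\ell_z(x)} = \frac{a}{1-\abs{z}} + \frac{a\zeta(z)+b}{1-\abs{z}} \cdot \frac{1}{x-\zeta(z)},
\]
where the two coefficients are bounded by $4$ and $16$.
For $x$ outside the images of the segments under $\zeta$, which form a null set, the change in the argument of $\ell_{z(s)}(x)$ along a segment is the imaginary part of the integral of this logarithmic derivative.
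Summing over the segments, we may take
\[ \theta(x) = \operatorname{Im} \Bigl( g(x) + \int \frac{d\omega(w)}{x-w} \Bigr), \]
where $g$ has supremum and Lipschitz number at most $4\norm{\mu}$ on $S$, and $\omega$ is a complex measure with $\abs{\omega}(\CC) \leq 16\norm{\mu}$.
Since $\int_S \abs{x-w}^{-1}dx$ is bounded independently of $w$, (1) follows.

For (2), let $v \neq 0$ and write
\[ \frac{1}{y+v} - \frac1y = -\frac{v}{y^2}\, 1_{\{\abs{y}>2\abs{v}\}} + E_v(y). \]
The function $E_v$ is locally integrable and equals $v^2/(y^2(y+v))$ for $\abs{y}>2\abs{v}$.
So it is integrable, and $\int_{\CC} \abs{E_v} = C\abs{v}$ by scaling.
Thus $\theta(x+v)-\theta(x)$ is the imaginary part of
\[
  \bigl[ g(x+v)-g(x) + (E_v * \omega)(x) \bigr] - v\int_{\abs{x-w}>2\abs{v}} \frac{d\omega(w)}{(x-w)^2}.
\]
The term in brackets has $L^1$ norm at most $C\abs{v}\norm{\mu}$ on $S \cap (S-v)$.
By Chebyshev's inequality and Theorem~\ref{thm:CZ}, each of the two terms exceeds $\frac12$ in modulus on a set of area at most $C\abs{v}\norm{\mu}$.
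\end{proof}

Let $e_0,e_1,\ldots$ be the Haar basis of $L^2(S)$, ordered so that for each $i \geq 0$ its first $4^i$ elements span the functions that are constant on the dyadic subsquares of side $2^{-i}$.
Let
\[ M(\mu) = 1+(36C_0\norm{\mu})^2. \]

\begin{lemma} \label{lem:haar}
For each $\mu \in K(\DD)$ there is a $j < M(\mu)$ with $\int_S u_\mu e_j \neq 0$.
\end{lemma}

\begin{proof}
Let $i \geq 0$ be least such that $2^i > 18C_0\norm{\mu}$. Then $4^i \leq M(\mu)$.
Let $h = 2^{-i}$ and let $P$ range over the dyadic subsquares of side $h$. We have
\[
  \sum_P \Bigl\lvert \int_P u_\mu \Bigr\rvert^2 = \sum_P \iint_{P \times P} \cos\bigl(\theta(x')-\theta(x)\bigr)\,dx\,dx'.
\]
The domain of integration has measure $h^2$, and on it $x'-x \in [-h,h]^2$.
By Lemma~\ref{lem:phase}(2), the integrand is at least $\cos 1 > \frac12$ outside a set of measure at most $4h^2 \cdot \sqrt2 h\,C_0\norm{\mu} \leq 6C_0h^3\norm{\mu}$.
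So the sum is at least $\frac12 h^2 - 9C_0h^3\norm{\mu} > 0$.
Hence $u_\mu$ is not orthogonal to all of $e_0,\ldots,e_{4^i-1}$.
\end{proof}

\subsection{From phases to diagrams}

For a nonzero polynomial $p$, let $Z(p) \in D(\DD)$ be the sum of $\delta_{\zeta^{-1}(w)}$ over the roots $w$ of $p$.
Then $\norm{Z(p)} \leq \deg p$, and by (S3), $Z$ induces a homeomorphism $\CP^n \to D_n(\DD)$ for each $n$.
For $M>0$ and $u \in L^1(S)$, consider the polynomial
\[ P_M[u](x) = \sum_{j \geq 0} (M-j)^+ \Bigl( \int_S u e_j \Bigr) x^j. \]
It has degree less than $M$, is linear in $u$, and has coefficients that are continuous in $(M,u)$.

\begin{lemma} \label{lem:homotopy}
There are a constant $C_1$, a continuous map $F: K(\DD) \to D(\DD)$, and a homotopy $H_t: D(\DD) \to D(\DD)$ from the identity to the restriction of $F$, such that
\[ \norm{F\mu} \leq C_1(1+\norm{\mu}^2) \quad \text{and} \quad \norm{H_t\alpha} \leq C_1(1+\norm{\alpha}^2). \]
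\end{lemma}

\begin{proof}
By Lemma~\ref{lem:haar}, we may define $G\mu = Z(P_{M(\mu)}[u_\mu])$, and $\norm{G\mu} \leq M(\mu)$.
Suppose that $\mu_n \to \mu$.
By Lemma~\ref{lem:phase}(1) applied to $\mu_n-\mu$, there are unimodular constants $c_n$ with $c_nu_{\mu_n} \to u_\mu$ in $L^1(S)$.
So the polynomials $c_nP_{M(\mu_n)}[u_{\mu_n}]$, which have bounded degree, converge to the nonzero polynomial $P_{M(\mu)}[u_\mu]$.
Thus $G$ is continuous.

For $0 \leq t \leq 1$, the map $T_t(z) = (1+t)z$ is $2$-Lipschitz and sends the reservoir into itself.
Let $F = G \circ (T_1)_*$. The bound for $F$ follows.
The first half of the homotopy is $(T_t)_*\alpha$, which has norm at most $2\norm{\alpha}$ and ends at $\beta = (T_1)_*\alpha$.
Only points of $\alpha$ with $\abs{z}<\frac12$ contribute to $\beta$, so $\#\beta \leq 2\norm{\alpha}$.

For the second half, choose a polynomial $p$ with $Z(p)=\beta$ whose coefficient vector has Euclidean length $1$. It is unique up to a unimodular constant, and $\sgn p$ is a unimodular constant times $u_\beta$.
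Let $q = P_{M(\beta)}[\sgn p]$. Then $q \neq 0$ and $Z(q) = G\beta = F\alpha$.
Consider the polygonal path of polynomials with vertices
\[ p(x), \qquad p(x^2), \qquad x\,q(x^2), \qquad q(x), \]
spending equal time on each edge.
It avoids $0$. Indeed, the first two vertices are equal or have different degrees, the middle two are respectively even and odd, and the last two have different degrees.
Multiplying $p$ by a unimodular constant multiplies the whole path by that constant.
So applying $Z$ gives a path from $\beta$ to $F\alpha$ that depends only on $\alpha$.
Along it, the degree, and hence the norm, is at most $\max(4\norm{\alpha}, 2M(\beta)+1)$.

It remains to check continuity. Near a given $\alpha$, the diagram $\beta$ varies continuously in a fixed $D_n(\DD) \cong \CP^n$. So locally $p$ may be chosen to depend continuously on $\alpha$.
By dominated convergence, $\sgn p \in L^1(S)$ then depends continuously on $\alpha$, and so does $q$.
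All degrees are locally bounded, and therefore the homotopy is continuous.
\end{proof}

\begin{lemma} \label{lem:ANR}
$D(\DD)$ satisfies the hypotheses of Theorem~\ref{thm:haver}.
\end{lemma}

\begin{proof}
It is the union of the sets $D_n(\DD) \cong \CP^n$. We show that all sufficiently small open balls about a diagram $\alpha$ are contractible.
Let $x_1,\ldots,x_l$ be the distinct points of $\alpha$.
Let $\eps<\frac12$ be so small that the balls $B(x_i,2\eps)$ and the set $\{d_A<2\eps\}$ are pairwise disjoint.
By \eqref{eq:norm}, a diagram $\beta$ with $\norm{\beta-\alpha}<\eps$ has exactly $\alpha(\{x_i\})$ points in $B(x_i,\eps)$, and its other points lie in $\{d_A<\eps\}$.
Moreover, $\norm{\beta-\alpha}$ is the sum of the distances from these points to the corresponding $x_i$ or to $A$.
Move the former linearly to $x_i$ and the latter radially to the unit circle. This does not increase $\norm{\beta-\alpha}$, and it ends at $\alpha$.
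The motion is induced by uniformly Lipschitz maps on $\{d_A<\eps\} \cup \bigcup_i B(x_i,\eps)$ that fix $A$. So it is continuous by Lemma~\ref{lem:basic}(1).
\end{proof}

The proof is completed by Borsuk's homotopy extension argument, keeping track of the norm.

\begin{theorem} \label{thm:disc}
There is a continuous retraction $R: K(\DD) \to D(\DD)$ with $\norm{R\mu} \leq 2C_1(1+\norm{\mu}^2)$ for all $\mu$.
\end{theorem}

\begin{proof}
Together, $F$ and $H$ define a continuous map into $D(\DD)$ on the closed subset $(K(\DD) \times \{1\}) \cup (D(\DD) \times [0,1])$ of $K(\DD) \times [0,1]$.
By Lemma~\ref{lem:ANR} and Theorem~\ref{thm:haver}, it extends to a continuous map $\tilde H$ on an open neighborhood $W$ of this subset.
After shrinking $W$, we have $\norm{\tilde H(\mu,t)} < 2C_1(1+\norm{\mu}^2)$ on $W$.
Since $[0,1]$ is compact, there is an open set $V \supset D(\DD)$ with $V \times [0,1] \subset W$.
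Choose a continuous $\chi: K(\DD) \to [0,1]$ that is $0$ on $D(\DD)$ and $1$ outside $V$.
Let $R\mu = \tilde H(\mu,\chi(\mu))$.
\end{proof}

We do not know whether the exponent $2$ is also optimal for balls of dimension $m \geq 3$.

\section{Lipschitz numbers of retractions}

In this section we prove Theorems~\ref{thm:D} and~\ref{thm:E} and Proposition~\ref{prop:F}.

\subsection{Deleting one point}

Among $n+1$ points near $w$, a negative point at $w$ is cancelled most cheaply by the nearest one.
We show that any continuous rule sometimes pays $n$ times as much.

\begin{theorem} \label{thm:local}
Assume that $m \geq 2$. Let $w \in \Omega$, $0<s \leq d_A(w)/4$ and $n \geq 1$.
Let $E$ be the set of signed diagrams with at most $n+2$ points, all at distance at most $s$ from $w$.
Let $R$ be a retraction whose restriction to $E$ is continuous.
Then there are a $\mu \in E$ with at most one negative point and a diagram $\gamma \in E$ such that
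\[ \norm{\mu-\gamma} \leq s/n \quad \text{and} \quad \norm{R\mu-R\gamma} \geq s. \]
\end{theorem}

\begin{proof}
Identify a plane through $w$ with $\CC$, so that $w=0$.
Write $\alpha \in \SP^{n+1}(\CC)$ as $\sum_{i=0}^n \delta_{z_i}$ with $\abs{z_0}$ minimal, and let $N(\alpha) = \sum_{i=1}^n \abs{z_i}$.
The function $N$ is continuous, is homogeneous under dilations, and vanishes only at $(n+1)\delta_0$.
Let $\mathcal{S} = \{\alpha \mid N(\alpha)=s\}$.
For $\alpha \in \mathcal{S}$, let $\mu = \alpha-\delta_0$ and $\gamma = \sum_{i=1}^n \delta_{z_i}$.
Both are in $E$, and $\norm{\mu-\gamma} \leq \abs{z_0} \leq s/n$.
Since $R\gamma = \gamma$, we may suppose, for a contradiction, that $\norm{R\mu-\gamma}<s$ for all $\alpha \in \mathcal{S}$.

The points of $\gamma$ have $d_A \geq 3s$, so all of them are paired in an optimal matching of $R\mu$ and $\gamma$.
Thus $R\mu$ has $n$ points at distance less than $2s$ from $w$.
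Its other points have $d_A<s$, and so are at distance more than $3s$ from $w$.
Let $G(\alpha) \in \SP^n(\CC)$ be the orthogonal projection to our plane of the restriction of $R\mu$ to $B(w,3s)$.
This restriction always has exactly $n$ points and depends continuously on $\alpha$, so $G$ is continuous.
Projection does not increase distances. So there is a bijection between the points of $G(\alpha)$ and those of $\gamma$ of total length less than $s = \sum_{i=1}^n \abs{z_i}$.
Hence $G(\alpha) \neq n\delta_0$. By (S3), we have obtained a map
\[ G: \mathcal{S} \to \SP^n(\CC) \setminus \{n\delta_0\} \cong \CC^n \setminus \{0\}. \]

Let $\mathcal{S}_0 = \{\sum_{i=1}^n \delta_{z_i} \mid \sum_i \abs{z_i}=s\}$ and define $j: \mathcal{S}_0 \to \mathcal{S}$ by $j(\gamma) = \gamma+\delta_0$.
Since $R$ is a retraction, $G \circ j$ is the inclusion of $\mathcal{S}_0$ in $\SP^n(\CC) \setminus \{n\delta_0\}$. Dilations show that this inclusion is a homotopy equivalence.
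On the other hand, $j$ is null-homotopic.
Indeed, for $0 \leq t \leq 1$, send $\sum_i \delta_{z_i}$ to $\delta_t + \sum_i \delta_{(1-t)z_i}$, on which $N$ is positive, and dilate the result into $\mathcal{S}$.
This map equals $j$ for $t=0$ and is constant for $t=1$.
Therefore $\CC^n \setminus \{0\}$ is contractible, which is false.
\end{proof}

\begin{corollary} \label{cor:local}
Assume that $m \geq 2$ and $\Omega \neq \emptyset$, and let $R$ be a retraction.
\begin{enumerate}
\item The Lipschitz number of $R$ on $\{\mu \mid \#\mu \leq n\}$ is at least $n-2$.
\item $R$ is not uniformly continuous.
\item $R$ is not H\"older continuous on $\{\mu \mid \norm{\mu} \leq 1\}$ for any exponent greater than $\frac12$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case, a retraction violating the claim is continuous on the set $E$ that we use.
For (1), apply Theorem~\ref{thm:local} with $n-2$ in place of $n$.
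For (2), fix $w$ and $s$ and let $n \to \infty$.
For (3), let $n$ be large, let $s = 1/(15n)$, and choose $w$ with $d_A(w)=4s$.
Elements of $E$ have norm at most $5s(n+2) \leq 1$.
Two of them are within $1/(15n^2)$ of each other and have images at least $1/(15n)$ apart.
\end{proof}

We do not know whether, for the half-plane, some retraction is H\"older continuous with exponent $\frac12$ on the unit ball.

\subsection{Half-spaces}

Let $\Omega = \{x \in \R^m \mid x_m>0\}$.
We construct a $1$-Lipschitz map of $\R^m$, depending stably on $\mu$, that merges each negative point with a positive point or with the reservoir.

Let $\mu \in K(\Omega)$ and let $V \subset \Omega$ be open.
An \emph{assignment in $V$} gives each negative point of $\mu$ in $V$ a target, which is either a positive point of $\mu$ in $V$ or a point outside $V$. Each positive point in $V$ may be used at most once.
The cost is the sum of the distances to the targets. Let $\varphi_V(\mu)$ be the least cost.

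\begin{lemma} \label{lem:defect}
$\varphi_V(\mu)$ is the distance from $\mu|_V$ to $D(V)$ in $K(V)$.
Hence it is $1$-Lipschitz in $\mu$ and nondecreasing in $V$.
\end{lemma}

\begin{proof}
Given an assignment, let $\gamma$ consist of the unused positive points in $V$. Then the norm of $\mu|_V-\gamma$ in $K(V)$ is at most the cost.
Conversely, for $\gamma \in D(V)$, a matching of $\mu^+|_V$ and $\mu^-|_V+\gamma$ restricts to an assignment of no greater cost.
The last statement follows from Lemma~\ref{lem:basic}(2).
\end{proof}

Fix a coordinate $i$. For $t \in \R$, let $V_t^- = \Omega \cap \{x_i<t\}$ and $V_t^+ = \Omega \cap \{x_i>t\}$, and let
\[ a(t) = \varphi_{V_t^-}(\mu), \qquad b(t) = \varphi_{V_t^+}(\mu), \qquad \psi_i^\mu = a-b. \]
By Lemma~\ref{lem:defect}, $a$ is nondecreasing, $b$ is nonincreasing, and both are bounded.

\begin{lemma} \label{lem:slope}
Suppose that an optimal assignment in $\Omega$ gives the negative point $y$ the target $x$.
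Then $(\psi_i^\mu)' \geq 1$ almost everywhere between $x_i$ and $y_i$.
\end{lemma}

\begin{proof}
Let $t$ lie strictly between $x_i$ and $y_i$. Assume that $a$ and $b$ are differentiable at $t$, and that no point of $\mu$ lies on the hyperplane $\Pi_t$ on which the $i$-th coordinate is $t$.
Whenever a negative point and its target lie strictly on opposite sides of $\Pi_t$, replace the target by the nearest point of $\Pi_t$ to that negative point.
This happens at least once, and it strictly lowers the cost.
We obtain assignments in $V_t^-$ and $V_t^+$, so $a(t)+b(t) < \varphi_\Omega(\mu)$.

Now take optimal assignments in $V_t^-$ and $V_t^+$.
If each of their outside targets were in $A$, then together they would form an assignment in $\Omega$ of cost less than $\varphi_\Omega(\mu)$.
So one of them has an outside target that is not in $A$.
Suppose that this is the target of $y' \in V_t^-$. Its $i$-th coordinate is at least $t$, so it costs at least $t-y'_i$.
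For small $\eps>0$, the sets $V_{t-\eps}^-$ and $V_t^-$ contain the same points of $\mu$.
Replacing this target by the nearest point of $\Pi_{t-\eps}$ to $y'$ shows that $a(t-\eps) \leq a(t)-\eps$. Thus $a'(t) \geq 1$.
In the other case, $b'(t) \leq -1$ by the same argument.
Since $a' \geq 0 \geq b'$, the result follows.
\end{proof}

\begin{theorem} \label{thm:half}
There is a retraction $R: K(\Omega) \to D(\Omega)$ for the half-space $\Omega$ such that $\norm{R\mu} \leq \norm{\mu}$ and $\norm{R\mu-R\nu} \leq (1+4\sqrt{m}\,\#\mu)\norm{\mu-\nu}$ for all $\mu,\nu$.
In particular, $R$ is continuous.
\end{theorem}

\begin{proof}
Define
\[
  \tau_i^\mu(t) = \sup_{s \leq t} \bigl(s-\psi_i^\mu(s)\bigr),
  \qquad
  T^\mu(x) = \bigl(\tau_i^\mu(x_i)-\tau_i^\mu(0)\bigr)_{i=1}^m,
  \qquad
  R\mu = T^\mu_*\mu.
\]
Since $\psi_i^\mu$ is bounded and nondecreasing, $\tau_i^\mu$ is finite, nondecreasing and $1$-Lipschitz.
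So $T^\mu$ is $1$-Lipschitz and maps $A = \{x_m \leq 0\}$ into itself. Hence $\norm{R\mu} \leq \norm{\mu}$.
If $\mu$ is a diagram, then $\psi_i^\mu=0$, $T^\mu$ is the identity, and $R\mu=\mu$.

Fix an optimal assignment in $\Omega$, and let $x$ be the target of $y$.
The increment of a nondecreasing function is at least the integral of its derivative.
So by Lemma~\ref{lem:slope}, $s-\psi_i^\mu(s)$ is nonincreasing on the closed interval between $x_i$ and $y_i$, and $\tau_i^\mu$ is constant there.
This holds for each $i$, so $T^\mu(x) = T^\mu(y)$.
Thus each negative point either cancels its own positive point or is sent into $A$. Therefore $R\mu \in D(\Omega)$.

By Lemma~\ref{lem:defect}, $\abs{\psi_i^\mu-\psi_i^\nu} \leq 2\norm{\mu-\nu}$ everywhere, and the same bound follows for $\abs{\tau_i^\mu-\tau_i^\nu}$.
So $\abs{T^\mu-T^\nu} \leq 4\sqrt{m}\,\norm{\mu-\nu}$ everywhere. By Lemma~\ref{lem:basic}(1),
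\[
  \norm{R\mu-R\nu} \leq \norm{T^\mu_*\mu - T^\nu_*\mu} + \norm{T^\nu_*(\mu-\nu)}
  \leq \bigl(4\sqrt{m}\,\#\mu+1\bigr)\norm{\mu-\nu}. \qedhere
\]
\end{proof}

\subsection{The line}

Neither obstruction is present in dimension one, where the classical decreasing rearrangement provides a retraction.

\begin{proposition} \label{prop:line}
For each open set $\Omega \subsetneq \R$ there is a $1$-Lipschitz retraction $K(\Omega) \to D(\Omega)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:basic}(3) and reflection, we may assume that $\Omega = (a,b)$ with $-\infty<a<b \leq \infty$.
Let $F_\mu(t) = \mu((t,b))$, an integer-valued step function. Then $\mu(f) = \int_a^b F_\mu f'$ for Lipschitz $f$ with $f(a)=0$.
Write $F^*$ for the nonincreasing rearrangement of $F$ on $\Omega$.
Rearrangement does not increase the measure of the symmetric difference of two superlevel sets. So it does not increase $L^1$ distances.

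If $b<\infty$, then signed diagrams correspond to integer-valued step functions modulo constants, and diagrams correspond to the nonincreasing ones.
By \eqref{eq:norm}, $\norm{\mu} = \min_{c \in \R} \int_a^b \abs{F_\mu-c}$.
Since $(F+c)^* = F^*+c$, the map $F \mapsto F^*$ induces the desired retraction.
If $b=\infty$, then $F_\mu$ has bounded support and $\norm{\mu} = \int_a^\infty \abs{F_\mu}$. In this case use $F \mapsto (F^+)^*$.
\end{proof}

\end{document}
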